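# Joint Convexity of Spectral Regularizers via Adjoint Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity of the regularizer is a central issue in learning a structure shared by several tasks. Argyriou, Micchelli, Pontil and Ying proved that the spectral penalty $w^\top F(D)w$ is jointly convex exactly when $1/f$ is matrix concave of order $d$, where $f$ is the real function inducing $F$. We give a short, self-contained proof of this theorem in full generality. Joint convexity says that a certain linear map is a contraction, and matrix concavity says the same of its adjoint. Both implications then follow from one application of the Cauchy–Schwarz inequality.

## 1 Introduction

Quadratic forms in which both the vector and the matrix vary appear in experimental design [7], operator theory [1, 6, 8] and multi-task learning [2, 3]. In the last setting, the vector holds the parameters of a task and the matrix encodes what the tasks have in common. Since the two are learned together, one wants the form to be jointly convex. The main theorem of Argyriou, Micchelli, Pontil and Ying [3, Thm. 3.1] determines the spectral functions for which this is so.

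In this paper, we show that their theorem expresses the fact that a linear map and its adjoint have the same norm. The proof in [3] solves a quadratic minimization problem, simplifies its value by the matrix inversion lemma and then inverts a matrix inequality. We need none of these steps. Passing to the adjoint is a known device, used by Petz [9, Lemma 1] in the study of monotone metrics. Our contribution is to apply it directly to the two inequalities of the theorem, with inner products chosen so that the only computation is cancelling a matrix against its inverse.

The paper has three parts. First, in Section 2 we recall the setting. Second, in Section 3 we prove the theorem. Finally, in Section 4 we compare the proof with earlier ones, including the short argument by conjugate duality.

## 2 Spectral Penalties

In this section, we fix the notation, which follows [3]. Let $\mathbf S^d_{++}$ be the set of real symmetric positive definite $d\times d$ matrices. For symmetric matrices, $X\preceq Y$ means that $v^\top Xv\le v^\top Yv$ for all $v$.

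Any function $f:(0,\infty)\to(0,\infty)$ induces a *spectral function* $F:\mathbf S^d_{++}\to\mathbf S^d_{++}$. If $D=U\,\mathrm{Diag}(\delta_1,\dots,\delta_d)\,U^\top$ with $U$ orthogonal, then

$$F(D)=U\,\mathrm{Diag}(f(\delta_1),\dots,f(\delta_d))\,U^\top .$$

No regularity of $f$ is assumed. We write $G$ for the spectral function induced by $1/f$, so that

$$F(D)G(D)=G(D)F(D)=I. \tag{2.1}$$

The function $1/f$ is *matrix concave of order $d$* if

$$\lambda_1G(D_1)+\lambda_2G(D_2)\preceq G(\lambda_1D_1+\lambda_2D_2)$$

for all $D_1,D_2\in\mathbf S^d_{++}$ and all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$. Here, as in the definition of convexity, the case of a zero weight is trivial and may be omitted.

## 3 Joint Convexity via Adjoint Maps

In this section, we prove the characterization. The idea is to use the larger side of each of the two inequalities as a squared norm.

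**Theorem 3.1** ([3]). *Let $F:\mathbf S^d_{++}\to\mathbf S^d_{++}$ be the spectral function induced by $f$. The function $\rho(w,D)=w^\top F(D)w$ is jointly convex on $\mathbb R^d\times\mathbf S^d_{++}$ if and only if $1/f$ is matrix concave of order $d$.*

**Proof.** Fix $D_1,D_2\in\mathbf S^d_{++}$ and $\lambda_1,\lambda_2>0$ with sum one. Put $D_0=\lambda_1D_1+\lambda_2D_2$, $F_i=F(D_i)$ and $G_i=G(D_i)$. For $z=(w_1,w_2)\in\mathbb R^{2d}$, put $w_0=\lambda_1w_1+\lambda_2w_2$. It suffices to show that the convexity and concavity inequalities

$$w_0^\top F_0w_0\;\le\;\lambda_1w_1^\top F_1w_1+\lambda_2w_2^\top F_2w_2\qquad\forall z\in\mathbb R^{2d}, \tag{3.1}$$

$$\lambda_1v^\top G_1v+\lambda_2v^\top G_2v\;\le\;v^\top G_0v\qquad\forall v\in\mathbb R^d \tag{3.2}$$

are equivalent.

The right hand sides are positive definite quadratic forms. Give $\mathbb R^{2d}$ and $\mathbb R^d$ the inner products for which these forms are $\|z\|^2$ and $\|v\|^2$, and define

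$$Az=F_0w_0,\qquad Bv=(G_1v,\,G_2v).$$

By (2.1), the left hand sides are $\|Az\|^2$ and $\|Bv\|^2$. Thus (3.1) says that $A$ is a contraction and (3.2) says that $B$ is one. Again by (2.1), the two maps are adjoint:

$$\langle Az,v\rangle=w_0^\top F_0G_0v=w_0^\top v=\sum_{i=1}^2\lambda_iw_i^\top F_iG_iv=\langle z,Bv\rangle. \tag{3.3}$$

If $B$ is a contraction, the Cauchy–Schwarz inequality gives

$$\|Az\|^2=\langle z,BAz\rangle\le\|z\|\,\|BAz\|\le\|z\|\,\|Az\|,$$

so $A$ is a contraction. Exchanging $A$ and $B$ gives the converse. □

It follows that the multi-task penalty $\sum_{t=1}^T\rho(w_t,D)$ of [3] is jointly convex under exactly the same condition. For sufficiency, sum over the tasks. For necessity, set all task vectors but one to zero.

We close with a remark which is not needed for the proof. Expanding the squares and using (3.3) gives

$$\big(\|z\|^2-\|Az\|^2\big)-\big(\|v\|^2-\|Bv\|^2\big)=\|z-Bv\|^2-\|v-Az\|^2. \tag{3.4}$$

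The two brackets are the slacks in (3.1) and (3.2). Choosing $v=Az$ or $z=Bv$ writes either slack as the other plus a square, so (3.4) can replace even the Cauchy–Schwarz step. When $f(x)=1/x$ the second bracket vanishes, and the choice $v=Az$ recovers the sum of squares of Lieb and Ruskai [8], see also [12, Thm. 2].

## 4 Relation to Earlier Proofs

In this section, we describe the other routes to Theorem 3.1 known to us and the origin of the device used above. We keep the notation of the proof.

### 4.1 Harmonic Means and Schur Complements

Let $M=\lambda_1G_1+\lambda_2G_2$. The proof in [3] minimizes the right hand side of (3.1) for fixed $w_0$ and identifies the minimum as $w_0^\top M^{-1}w_0$ by the matrix inversion lemma. It then passes from $F_0\preceq M^{-1}$ to $M\preceq G_0$, using the fact that inversion reverses the order.

Pitrik and Virosztek [10, proof of Thm. 1] establish the same equivalence for another positive definite valued map, see also [13]. For sufficiency they invoke the joint convexity of $w^\top X^{-1}w$ [7, 8], which is itself a case of Theorem 3.1. For necessity they substitute $w_i=G_iM^{-1}u$. Both directions use order reversal. In our proof the harmonic mean $M^{-1}$ never appears, and the convexity of $w^\top X^{-1}w$ is a consequence.

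Sufficiency also follows from the Schur complement description of the epigraph of $\rho$, as in [4, Example 3.4], but necessity then requires a further argument. On an infinite dimensional Hilbert space, Hansen [6, Remark 4.6] and Ando and Hiai [1, Thm. 3.1] characterize joint convexity by means of integral representations. Those results do not give the characterization at a fixed order $d$.

### 4.2 Conjugate Duality

The shortest earlier route we know is an instance of partial conjugation [11, Sec. 33], and we regard it as folklore. One first establishes the formulas

$$\rho(w,D)=\max_v\{2v^\top w-v^\top G(D)v\},\qquad -v^\top G(D)v=\min_w\{\rho(w,D)-2v^\top w\}.$$

Sufficiency follows from the first, because a supremum of convex functions is convex. Necessity follows from the second, because a partial infimum of a jointly convex function is convex.

With these facts quoted, the duality argument is also only a few lines long. Our gain over it is therefore smaller than over [3], and lies in what has to be proved. Duality requires the conjugate of a quadratic form and two different preservation rules, one for each implication. The proof in Section 3 solves no optimization problem, uses only the definition of convexity, and obtains both implications from the same line. Table 1 summarizes the comparison.

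Table 1: Ingredients of the proofs of Theorem 3.1.

| Proof | Auxiliary facts | The two implications |
|---|---|---|
| Original [3] | minimizer of a quadratic; matrix inversion lemma; order reversal | one argument |
| As in [10, 13] | joint convexity of $w^\top X^{-1}w$; order reversal | separate arguments |
| Conjugate duality | conjugate of a quadratic; convexity of suprema; convexity of partial infima | separate arguments |
| Section 3 | Cauchy–Schwarz inequality | one argument |

### 4.3 Monotone Metrics

The closest work in method is that of Petz [9, Lemma 1]; see also the discussion of the Hiai–Petz method in [5]. For certain positive definite operators $P,Q$ attached to a quantum channel $\beta$, he proves that

$$\beta^*Q^{-1}\beta\preceq P^{-1}\iff\beta P\beta^*\preceq Q$$

by comparing the norm of $Q^{-1/2}\beta P^{1/2}$ with that of its adjoint. He uses this to prove monotonicity, and then convexity, of metrics associated with operator monotone functions.

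His argument does not depend on the particular operators. With $P=\mathrm{Diag}(G_1/\lambda_1,G_2/\lambda_2)$, $Q=G_0$ and $\beta z=w_0$, it yields the equivalence of (3.1) and (3.2). The principle behind our proof is thus not new, although we have not seen it used to prove Theorem 3.1. Taking the inner products from the inequalities themselves also removes the matrix square roots.

## 5 Conclusion

We have shown that the joint convexity of a spectral penalty and the matrix concavity of $1/f$ are the contraction properties of two adjoint maps. This proves the theorem of [3] in every dimension, with no regularity assumption on $f$, from the definitions and the Cauchy–Schwarz inequality. The spectral form of $F$ entered only through (2.1). The same proof therefore applies to any map $F$ from a convex set into $\mathbf S^d_{++}$, and shows that $w^\top F(D)w$ is jointly convex exactly when $D\mapsto F(D)^{-1}$ is concave with respect to $\preceq$.
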